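# Lower Bounds for Approximation Schemes for Single-Item Capacitated Economic Lot-Sizing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation scheme of Van Hoesel and Wagelmans for single-item capacitated lot-sizing rounds once in each of $T$ periods, and so keeps tables with on the order of $T/\epsilon$ entries. We determine how much of the factor $T$ can be saved when costs are monotone and backlogging is allowed. For $T\le 1/\epsilon$, a deterministic forward recursion that rounds its value functions upwards can save only a constant factor, even if it stores linear or convex pieces. For $T\le 1/\epsilon^2$, the memory needed by the best deterministic one-pass algorithm of any kind to approximate the optimal value is $\sqrt T/\epsilon$, up to logarithmic factors. For pseudo-linear costs and $2/\epsilon\le T\le 1/\epsilon^3$, the corresponding answer is $\sqrt{T/\epsilon}$. These bounds are unconditional. Under the Strong Exponential Time Hypothesis, we also show that the pseudo-linear problem has no approximation scheme with running time $O((T+1/\epsilon)^{2-\eta})$ for any $\eta>0$.

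*Subject classification:* Analysis of algorithms: lower bounds. Dynamic programming: size of approximate value functions. Inventory/production: capacitated lot-sizing.

A manufacturer must meet known demands for one product over $T$ periods. Production in each period is limited, and producing, storing and delivering late all have a cost. Finding a cheapest plan is NP-hard (Florian, Lenstra and Rinnooy Kan 1980). Van Hoesel and Wagelmans (1997) gave a fully polynomial approximation scheme, which tabulates the largest inventory attainable with each budget. Budgets are multiples of a unit of about $\epsilon z^*/T$, where $z^*$ is the optimal value. Each table therefore has $O(T/\epsilon)$ entries, and all tables together have $O(T^2/\epsilon)$. Schemes for arbitrary monotone costs were given by Chubanov, Kovalyov and Pesch (2006) and Ng, Kovalyov and Cheng (2010).

The factor $T$ in the table size guards against the accumulation of rounding errors. It also appears in the general methods of Woeginger (2000) and Halman et al. (2009). For the knapsack problem it is avoidable: items can be merged along a balanced tree, so that only $O(\log T)$ errors accumulate (see Chan 2018). It is natural to ask whether it is avoidable for lot-sizing.

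The lower bounds known to us do not answer this question. Alekhnovich et al. (2011) show that backtracking algorithms for knapsack need a width of at least a fractional power of $1/\epsilon$. Jukna and Seiwert (2020) study recursions that use only addition and minimization or maximization, which excludes rounding. The results of Abboud et al. (2022) for Subset Sum exclude running time $T^{O(1)}(1/\epsilon)^{1-\eta}$ under the Strong Exponential Time Hypothesis (SETH).

We show that the errors really do accumulate. For deterministic forward recursions that round upwards, the table size $T/\epsilon$ is optimal when $T\le1/\epsilon$ (Theorem 4). A deterministic algorithm that may store anything it likes while sweeping over the horizon can do better. With one pass and $T\le 1/\epsilon^2$, it can replace the factor $T$ by $\sqrt T$ and by nothing smaller, apart from logarithms (Theorems 7 and 8). Both lower bounds use backlogging and step cost functions with polynomially many steps, which are covered by Section 5.3 of Van Hoesel and Wagelmans.

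The closest earlier work in technique concerns the longest increasing subsequence of a data stream. Gopalan et al. (2007) approximate its length with square-root memory, and Ergün and Jowhari (2008) and Gál and Gopalan (2010) prove this optimal for deterministic algorithms. From these lower bounds we borrow the idea of a grid of small problems in which one row may contain many positive answers. The new ingredient is a construction in which every cell of the grid hides about $1/\epsilon$ numbers in the production costs, yet adds only a constant to the cost of plans that do not use it.

Section 1 defines the problem. Section 2 treats forward recursions, and Section 3 treats sweeping algorithms. Section 4 gives the scheme that matches the bound of Section 3. Section 5 turns to pseudo-linear costs and contains the conditional bound on running time. Section 6 lists what remains open.

## 1 Problem definition

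Period $t\in\{1,\dots,T\}$ has a demand $d_t\ge0$, a capacity $c_t\ge 0$, a production cost function $p_t$ and a holding-backlogging cost function $h_t$. All quantities and all finite costs are integers. The problem is

$$z^*=\min\Big\{\sum_{t=1}^T \big(p_t(x_t)+h_t(I_t)\big)\ \Big|\ I_t=I_{t-1}+x_t-d_t,\ 0\le x_t\le c_t,\ I_0=0,\ I_T\ge0\Big\}.$$

Costs are *monotone*: $p_t$ is non-decreasing, $h_t$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, and $p_t(0)=h_t(0)=0$. They can be evaluated in polynomial time. They are *pseudo-linear* if, on each side of zero, they consist of a fixed charge and a linear term.

In our constructions, all data of a period that are not mentioned are zero. A period in which all data are zero is *idle*. Logarithms have base 2.

It is convenient to allow disposal. The *stock* $y_t$ carried out of period $t$ may then be any integer $y_t\le I_t$, where $I_t=y_{t-1}+x_t-d_t$, and we require $y_0\le0\le y_T$. Costs are charged on $x_t$ and $I_t$ as before. The following lemma is a form of the dominance argument of Van Hoesel and Wagelmans.

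**Lemma 1** *Allowing disposal does not change $z^*$.*

**Proof.** Take a plan with disposal, with production $x$ and inventories $I$. Consider the plans $x'\le x$ without disposal whose inventories satisfy $I'_t\ge\min\{I_t,0\}$ for all $t$. The plan $x'=x$ is one of them. Choose one that minimizes $\sum_t I'_t$.

Suppose that $I'_t>\max\{I_t,0\}$ for some $t$. Let $r\le t$ be the last period with $x'_r>0$. Let $s>t$ be the first period with $x'_s<x_s$, or $s=T+1$ if there is none. Then $I'_\tau>0$ for $r\le\tau\le t$, and $I'_\tau>I_\tau$ for $t\le\tau<s$. We can therefore postpone one unit from $r$ to $s$, or cancel it if $s=T+1$. This contradicts the choice of $x'$.

Hence every $I'_t$ lies between $0$ and $I_t$. So $x'$ is feasible and, by monotonicity, no more expensive than the given plan. □

Let $V_0(y)=0$ for $y\le0$ and $V_0(y)=\infty$ for $y>0$. For $V:\mathbb Z\to[0,\infty]$, define

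$$(\Phi_tV)(y)=\inf\{V(J)+p_t(x)+h_t(J+x-d_t)\mid J\in\mathbb Z,\ 0\le x\le c_t,\ J+x-d_t\ge y\}.$$

The operator $\Phi_t$ preserves inequalities between functions, and Lemma 1 gives $z^*=(\Phi_T\cdots\Phi_1V_0)(0)$.

## 2 The size of the dynamic programming tables

### 2.1 Preliminaries

A *forward recursion* is a deterministic rule that is told $T$, $\epsilon$ and a number announced as the optimal value. From these and the data of periods $1,\dots,t$, it produces a function $V_t:\mathbb Z\to[0,\infty]$ with

$$V_t\ge\Phi_tV_{t-1}.\tag{1}$$

This is the inequality that lets one trace back a plan of cost at most $V_T(0)$. The recursion is *$\epsilon$-accurate* if $V_T(0)\le(1+\epsilon)z^*$ whenever the announcement is correct. Its computing power is not limited.

The *size* of $V_t$ is the least number of integer intervals that cover $\{y\mid V_t(y)<\infty\}$ and on each of which $V_t$ is finite and convex. A step function or piecewise linear function has size at most its number of pieces.

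Budget scaling is a forward recursion. If $G_t(b)$ is the largest inventory attainable with the scaled budget $b$, then $V_t(y)=\min\{b\mid G_t(b)\ge y\}$ satisfies (1). With budget unit $\max\{\lfloor\epsilon z^*/T\rfloor,1\}$, it is $\epsilon$-accurate and each $V_t$ has size $O(T/\epsilon)$. The definition also covers every rule that extends a list of partial plans by one period and then trims the list without looking ahead.

We need one building block. Let $W$ be a non-empty finite set of positive integers. A *gate* for $W$ is a sequence of periods with the following two properties.

- **(G1)** If a plan enters with stock $J$ and leaves with stock $y$, then $y\le J$ and the plan pays at least $|W|-1$. It pays at least $|W|$ unless $y\le w\le J$ for some $w\in W$.
- **(G2)** Any stock $J$ can be carried through unchanged, at cost $|W|-1$ if $J\in W$ and at cost $|W|$ otherwise.

A gate remains a gate if idle periods are placed before it. The gate for the empty set has no periods.

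**Lemma 2** *Every $W$ has a gate of at most three periods, with monotone step cost functions.*

**Proof.** Let $\bar w=\max W$. The first period has $h(I)=|\{w\in W\mid w<I\}|$. The second has demand $\bar w$ and $h(I)=|\{w\in W\mid w>I+\bar w\}|$. The third has capacity $\bar w$ and no costs.

The free production at most replaces the demand, so $y\le J$. Without disposal, the first two periods charge one unit for each $w\ne J$. Disposal can only increase the charge. □

### 2.2 The instance

Fix a forward recursion, and let $T\ge18$ and $\epsilon\le1/13$. Put

$$n=\Big\lfloor\frac1{13\epsilon}\Big\rfloor,\qquad m=\min\Big\{n,\Big\lfloor\frac T{18}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac T{4m}\Big\rfloor,\qquad \pi(y)=\Big\lceil \frac y8\Big\rceil .$$

For $i=1,\dots,m$, *window* $i$ consists of the $n$ levels $8q$ with $(i-1)n<q\le in$.

We announce the optimal value $3mn$ and build $2m$ rounds while observing the recursion. In round $k$ we choose a set $W_k$. Write $e_0=0$ and $e_k=e_{k-1}+|W_k|-1/8$. Round $k$ consists of

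1. a period with capacity $16n$ and production cost $\pi(x)$;
2. $r$ idle periods;
3. a gate for $W_k$.

To choose $W_k$, take the function $V^k$ of least size among the $r$ functions produced in the idle periods, and call its size $\sigma_k$. A level $8q$ is *sharp* in round $k$ if

$$V^k(8q)<e_{k-1}+q+\tfrac78 .$$

A window is *blocked* in round $k$ if all its levels are sharp. The set $W_k$ contains one level that is not sharp from each window that is not blocked.

The rounds occupy at most $2m(r+4)\le T-1$ periods. We add idle periods up to period $T-1$. Let $H$ exceed the sum of all capacities so far. Period $T$ has demand $8mn+H$, capacity $H$, and a setup cost $f$ that is fixed below. Every feasible plan must enter period $T$ with stock at least $8mn$, and must pay $f$.

### 2.3 The lower bound

**Proposition 3** *At most $\sigma_k$ levels are sharp in round $k$. The function produced at the end of round $k$ is at least $e_k+\pi$.*

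**Proof.** We use induction on $k$, starting from $V_0\ge\pi$. Since $\pi$ is non-decreasing and subadditive, the bound $e_{k-1}+\pi$ is preserved by the production period and the idle periods. Thus $V^k\ge e_{k-1}+\pi$.

Suppose that two sharp levels $8q<8q'$ lie in an interval on which $V^k$ is convex. Then $V^k(y)<e_{k-1}+(y+7)/8$ at both levels, and hence everywhere between them. At $y=8q+1$ this reads $V^k(y)<e_{k-1}+\pi(y)$, which is impossible. This proves the first claim.

For the second, consider any way of going from stock $J$ at the time of $V^k$ to stock $y$ at the end of the round. We have $y\le J$. By (1), it suffices to show that $V^k(J)$ plus the cost incurred is at least $e_k+\pi(y)$. This is clear if the cost is at least $|W_k|$.

Otherwise, by (G1), the cost is at least $|W_k|-1$ and $y\le w\le J$ for some $w\in W_k$. In that case

$$V^k(J)\ge e_{k-1}+\pi(w)+\tfrac78 .$$

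For $J=w$ this holds because $w$ is not sharp. For $J>w$ it holds because $\pi(J)\ge\pi(w)+1$. Adding $|W_k|-1$ gives at least $e_k+\pi(y)$. □

**Theorem 4** *Let $T\ge18$ and $\epsilon\le1/13$. For every $\epsilon$-accurate forward recursion there is an instance with backlogging, whose cost functions are monotone and have $O(1/\epsilon)$ steps, on which the sizes of $V_1,\dots,V_T$ add up to*

$$\Omega\big(T\min\{T,1/\epsilon\}/\epsilon\big).$$

*In particular, the total $O(T^2/\epsilon)$ of budget scaling is optimal among forward recursions for $T\le1/\epsilon$.*

**Proof.** Let $\Gamma=\sum_k|W_k|\le2m^2$. For each $s\in\{0,\dots,m-1\}$ consider the following plan. In round $s+i$, for $i=1,\dots,m$, it raises its stock to a level in window $i$. It chooses the element of $W_{s+i}$ if the window is not blocked. In round $s+m+1$ it raises the stock to $8mn$. In all other rounds it keeps the stock unchanged.

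Before period $T$ this plan pays at most $mn+\Gamma-g_s$, where $g_s$ counts the windows $i$ that are not blocked in round $s+i$. The least cost $z_0$ of entering period $T$ with stock at least $8mn$ is therefore at most $3mn$. We set $f=3mn-z_0$, which makes the announcement correct.

By (1), $V_{T-1}(J)=\infty$ for $J\ge H$. Proposition 3 then gives

$$V_T(0)\ge f+e_{2m}+mn=f+mn+\Gamma-m/4 .$$

Suppose that $\sum_k\sigma_k\le m^2n/2$. A blocked window contains $n$ sharp levels, so at most $m^2/2$ pairs of a round and a window are blocked. Our $m$ plans use $m^2$ distinct pairs, so $g_s\ge m/2$ for some $s$. Hence $z^*\le f+mn+\Gamma-m/2$, and

$$V_T(0)\ge z^*+\frac m4=\Big(1+\frac1{12n}\Big)z^*>(1+\epsilon)z^*.$$

This contradicts accuracy. The total size is therefore at least $r\sum_k\sigma_k>rm^2n/2\ge Tmn/16$. □

## 3 The memory of sweeping algorithms

### 3.1 Preliminaries

Theorem 4 says nothing about algorithms that round downwards, run backwards, postpone decisions or store something other than a value function. We now allow all of these.

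A *sweeping algorithm* is deterministic, starts at a fixed end of the horizon, and visits one period at a time. In period $t$ it knows $t$, $T$, $\epsilon$ and all data of that period, and it may compute without limit. It then either stops or moves to an adjacent period. When it moves it carries a message of $S\ge1$ bits, and it remembers nothing else. It makes *$P$ passes* if it crosses each boundary between periods at most $P$ times. It is *$\epsilon$-accurate* if it stops with a number in $[z^*,(1+\epsilon)z^*]$. It need not produce a plan.

An instance is *$(C,U)$-bounded* if all demands and capacities are at most $C$ and all finite cost values are at most $U$.

A *test* at level $w>0$ consists of two periods. The first has demand $w$, and $h(I)=1$ for $I\ne0$. The second has capacity $w$ and no costs. A plan *hits* the test if it enters with stock exactly $w$. It pays nothing if it hits and one unit otherwise. A test can leave the stock unchanged, but cannot increase it.

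### 3.2 The instances

Let $m\le n$ and $R\ge2$ be positive integers, and put

$$\Delta=2n+1,\quad M=(4m+2)\Delta,\quad E=(m+1)R,\quad A=2mE,\quad Q=6A .$$

For $0\le r<Q$, write $\langle q,r\rangle=qQ-r$. We call $q$ the *nominal part* of this number and $r$ its *shortfall*.

The *offer* $\langle q,r\rangle$ is the right to produce up to $\langle q,r\rangle$ units at cost $q$. A *menu* is a set of offers. It is implemented as one period whose capacity is the largest offer, and in which $x>0$ units cost as much as the cheapest offer that covers them.

There are $m$ *rounds* $k$ and $m$ *lanes* $\ell$, both numbered from 1. A pair $(k,\ell)$ is a *cell*. The instance $\mathcal I(a,b)$ depends on two arrays with entries $a_{k\ell j},b_{k\ell j}\in\{0,\dots,R-1\}$, where $1\le j\le n$. Each cell has an entry level, an exit level and two menus:

$$\begin{aligned}
u_{k\ell}&=\big\langle\,2(k+\ell)\Delta,\ \ 2E(m-k)\,\big\rangle,\\
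v_{k\ell}&=\big\langle\,2(k+\ell)\Delta+\Delta,\ \ 2E(m-k)+2A+(2\ell+1)R-2\,\big\rangle,\\
X_{k\ell}&=\{\langle j,\ A+\ell R+a_{k\ell j}\rangle\mid 1\le j\le n\},\\
Y_{k\ell}&=\{\langle \Delta-j,\ A+\ell R+R-1-b_{k\ell j}\rangle\mid 1\le j\le n\}.
\end{aligned}$$

Since $0\le(2\ell+1)R-2<2E$, entry levels have shortfall in $[0,A)$ and exit levels have shortfall in $[2A,3A)$. The *transfer menu* is $\{\langle q,3A\rangle\mid1\le q\le M\}$.

Round $k$ has two halves.

1. The first half begins with the transfer menu. Then, for $\ell=1,\dots,m$, it has a test at $u_{k\ell}$ followed by the menu $X_{k\ell}$.
2. The second half has, for $\ell=m,\dots,1$, the menu $Y_{k\ell}$ followed by a test at $v_{k\ell}$.

After round $m$ come one more transfer menu and a period with demand $D=\langle M,Q-1\rangle$.

Call the cell $(k,\ell)$ *open* if $a_{k\ell j}<b_{k\ell j}$ for some $j$. Let $Z=M+2m^2$.

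**Proposition 5** *If some lane has $g$ open cells, then $z^*\le Z-g$.*

**Proof.** We visit these cells in the order of their rounds. Let the current stock be $\langle q,r\rangle$. It is either $0$ or an exit level, so $r<3A$. Let the next entry level be $\langle q',r'\rangle$, where $q'>q$. The transfer offer $\langle q'-q+1,3A\rangle$ supplies $(q'-q)Q+3A$ units, which is enough to reach that level. We hit its test.

Choose $j$ with $a_{k\ell j}<b_{k\ell j}$. The $j$th offers of $X_{k\ell}$ and $Y_{k\ell}$ together cost $\Delta$, and their shortfalls add up to at most $2A+(2\ell+1)R-2$. So they supply at least $v_{k\ell}-u_{k\ell}$ units, and we hit the exit test as well.

From the last stock $\langle q,r\rangle$, the final transfer offer $\langle M-q,3A\rangle$ reaches $D$, because $r+3A\le Q-1$. Production costs at most $M+g$ in total, and the tests cost at most $2m^2-2g$. □

**Proposition 6** *If no cell is open, then $z^*\ge Z$.*

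**Proof.** Take a feasible plan, and let $w_1,\dots,w_g$ be the levels of the tests it hits, in order of time. Put $w_0=0$ and $w_{g+1}=D$.

Consider a *link* from $w_i=\langle q,r\rangle$ to $w_{i+1}=\langle q',r'\rangle$. Let the offers used in between have total cost $F$ and total shortfall $\rho$. Only offers increase the stock, so $w_{i+1}\le w_i+FQ-\rho$. Equivalently,

$$Q\,(F-q'+q)\ge r+\rho-r'.\tag{2}$$

The right-hand side exceeds $-Q$, so the integer $F-q'+q$ is non-negative. Call it the *slack* of the link. The plan costs $M+2m^2-g$ plus the sum of the slacks. It therefore suffices to show that each of the $g$ links that end in a test has positive slack.

Suppose that such a link has slack zero. Then $F=q'-q$, and (2) gives

$$r+\rho\le r'<3A.\tag{3}$$

First assume that no offer is used. Then $q=q'$, so the two levels are both entry levels or both exit levels, with the same value of $k+\ell$. The later one has a larger $k$ and a smaller $\ell$, and hence a smaller shortfall. This contradicts (3).

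So an offer is used, and $\rho\ge A$. By (3), $w_{i+1}$ is an exit level $v_{k'\ell'}$, and $w_i$ is an entry level or zero. Thus $F$ is an odd multiple of $\Delta$. Also by (3), the link uses no transfer offer and at most two other offers, so $F\le4n<2\Delta$. It follows that $F=\Delta$, and that $w_i=u_{k\ell}$ with $k+\ell=k'+\ell'$ and $k\le k'$.

Offers in $X$-menus cost between $1$ and $n$, and offers in $Y$-menus cost between $n+1$ and $2n$. Hence the link uses exactly one of each kind, with the same index $j$. In particular $\rho\ge2A$. If $k'>k$, then $r'-r<2A$, which contradicts (3). Therefore $(k',\ell')=(k,\ell)$.

The menus between the two tests of this cell belong to round $k$ and to lanes at least $\ell$. Let the two offers come from lanes $\ell_1$ and $\ell_2$. Then (3) becomes

$$(\ell_1+\ell_2-2\ell)R+a_{k\ell_1j}+(R-1-b_{k\ell_2j})\le R-2 .$$

All three terms on the left are non-negative. This forces $\ell_1=\ell_2=\ell$ and $a_{k\ell j}<b_{k\ell j}$. The cell is then open, contrary to our assumption. □

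### 3.3 The lower bound

**Theorem 7** *Let $T\ge9$, $\epsilon\le1/200$, $C\ge\epsilon^{-5}$ and $U\ge\epsilon^{-2}$. Suppose that a sweeping algorithm makes $P$ passes and is $\epsilon$-accurate on all $(C,U)$-bounded instances with $T$ periods, monotone step cost functions and backlogging. Then*

$$PS=\Omega\Big(\frac{\min\{\sqrt T,1/\epsilon\}}{\epsilon}\,\log C\Big).$$

**Proof.** Take

$$n=\lfloor1/(41\epsilon)\rfloor,\qquad m=\min\{n,\lfloor\sqrt T/3\rfloor\},\qquad R=\lfloor\epsilon^4C\rfloor\ge\lfloor C^{1/5}\rfloor.$$

The instances have $6m^2+m+2\le T$ periods, and we append idle periods to make the number exactly $T$. Cost values are at most $M\le18mn\le U$. Quantities are at most $QM\le432n^4R\le C$. Moreover $Z\le20mn$, so

$$(1+\epsilon)(Z-m/2)<Z.\tag{4}$$

We use the crossing sequences of Hennie (1965). The crossing sequence at a boundary is the list of messages carried over it, and there are at most $2^{PS+1}$ such lists. Suppose that two instances have the same list at some boundary, and join the left part of the first to the right part of the second. By induction on the crossings, the algorithm behaves in each part as it did in the instance from which that part came. In particular, its output is one of the two original outputs.

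Cut the horizon after each half of each round. This gives $2m$ boundaries. There are $R^{m^2n}$ instances $\mathcal I(a,a)$. Hence there is a set $\mathcal F$ of arrays $a$ for which these instances have the same crossing sequences at all $2m$ boundaries, and

$$|\mathcal F|\ge R^{m^2n}\,2^{-2m(PS+1)}.\tag{5}$$

No cell of $\mathcal I(a,a)$ is open, so the output on it is at least $Z$ by Proposition 6. We may join parts at one boundary after another. The output is therefore at least $Z$ on every instance in which each half-round is taken from some $\mathcal I(a,a)$ with $a\in\mathcal F$.

Let $\hat a$ be the entrywise maximum of the arrays in $\mathcal F$. Suppose that some $a\in\mathcal F$ differs from $\hat a$ in at least $m^2/2$ cells. Then some lane $\ell$ contains at least $m/2$ of these cells. For each such cell $(k,\ell)$, choose $a'\in\mathcal F$ and $j$ with $a'_{k\ell j}>a_{k\ell j}$, and let $b$ agree with $a'$ throughout round $k$. In the other rounds let $b$ agree with $a$.

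The first half of round $k$ depends only on the entries of $a$ for that round, and the second half only on those of $b$. So the output on $\mathcal I(a,b)$ is at least $Z$. But lane $\ell$ has at least $m/2$ open cells, so Proposition 5 and (4) contradict accuracy.

Thus every $a\in\mathcal F$ differs from $\hat a$ in fewer than $m^2/2$ cells. Such an array is determined by the set of these cells and its entries in them. Hence $|\mathcal F|\le2^{m^2}R^{m^2n/2}$. Together with (5), this gives

$$PS+1\ge \tfrac14\,m\,(n\log R-2),\tag{6}$$

which proves the theorem. □

## 4 A matching approximation scheme

Rounding the cost functions by a factor $1+\epsilon$ changes the optimum by at most that factor, however many periods there are. Only the rounding of value functions compounds. We therefore store rounded data for a batch of periods, and round the value function coarsely only once per batch.

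**Theorem 8** *Let $\epsilon\le1$ and $C,U\ge2$. For feasible $(C,U)$-bounded instances with monotone costs, there is an $\epsilon$-accurate sweeping algorithm that makes one pass, runs in time polynomial in the input size and $1/\epsilon$, and has*

$$S=O\Big(\frac{\sqrt T}{\epsilon}\log(TU)\log(TC)\Big).$$

**Proof.** To *round with ratio* $\gamma$ means to replace each finite value $v\ge1$ by the least power of $\gamma$ that is at least $v$. The values $0$ and $\infty$ are kept, and no values between $0$ and $1$ will occur. Set $h_t=\infty$ outside $[-TC,TC]$. This does not affect any plan without disposal.

Divide the horizon into $k=\lceil T/\lambda\rceil$ batches of at most $\lambda$ periods. The message consists of a function $V$, initially $V_0$, and the periods of the current batch read so far. Their cost functions are rounded with ratio $1+\epsilon/5$. Each then has $O(\epsilon^{-1}\log U)$ steps, which are found by binary search.

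At the end of a batch, apply the operators $\Phi_t$ of the stored periods to $V$, rounding with ratio $1+\epsilon/(5T)$ after each. Then round $V$ with ratio $1+\epsilon/(5k)$ and discard the stored periods. After the last batch, output $V(0)$.

All rounding is upwards, so the output is at least $z^*$. Since $\Phi_t(\gamma V)\le\gamma\,\Phi_tV$ for $\gamma\ge1$, the output is at most

$$\Big(1+\frac\epsilon5\Big)\Big(1+\frac\epsilon{5T}\Big)^T\Big(1+\frac\epsilon{5k}\Big)^kz^*\le e^{3\epsilon/5}z^*\le(1+\epsilon)z^*.$$

To apply $\Phi_t$, enumerate the triples consisting of a step of $V$ with right end $J$, a step of $p_t$ with right end $x$, and a step $[\alpha,\beta]$ of $h_t$ with $\alpha\le J+x-d_t$. Each triple attains the stocks up to $\min\{\beta,J+x-d_t\}$ at the sum of its three values. This takes polynomial time.

The stored function $V$ is non-decreasing, and its finite values are at most $4TU$. It is thus described by $O(k\epsilon^{-1}\log(TU))$ breakpoints, one for each possible value. The stored periods need $O(\lambda\epsilon^{-1}\log U)$ breakpoints. Each breakpoint takes $O(\log(TC))$ bits. Now take $\lambda=\lceil\sqrt T\rceil$. □

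Under the assumptions of Theorem 7, and for $T\le1/\epsilon^2$, the two bounds for one pass differ by a factor $O(\log U)$.

## 5 Special cases and extensions

### 5.1 Pseudo-linear cost functions

Both constructions can be carried out with fixed charges only, at the price of a longer horizon. The resulting instances belong to the basic model of Van Hoesel and Wagelmans, in which production and backlogging costs are concave.

**Theorem 9** *Let $\epsilon\le1/13$ and $T\ge\max\{64,\log^2(1/\epsilon)\}$. Suppose that a forward recursion is $\epsilon$-accurate on pseudo-linear instances with backlogging. Then on one such instance its functions have total size $\Omega(T\min\{\sqrt T,1/\epsilon\}/\epsilon)$.*

**Proof.** We modify the instance of Section 2. Replace the production period of each round by periods with setup cost $2^i$ and capacity $8\cdot2^i$, for $0\le i\le\lfloor\log 2n\rfloor$. Producing $x$ units still costs at least $\pi(x)$, and $8q$ units can be produced at cost $q$ whenever $q\le2n$. The proofs use nothing else about this period.

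As the gate for $W$, take tests at the elements of $W$ in increasing order. The stock cannot increase, so a plan hits at most one of them. Properties (G1) and (G2) follow.

Let $m=\min\{n,\lfloor\sqrt T/8\rfloor\}$. Since $\log 4n\le\sqrt T$, at most $2m(\sqrt T+2m)+1\le T/2$ periods are not idle. So the construction fits in $T$ periods, and the proof of Theorem 4 again gives total size at least $Tmn/16$. □

**Theorem 10** *Let $\epsilon$, $C$ and $U$ be as in Theorem 7, and let $2/\epsilon\le T\le1/\epsilon^3$. On $(C,U)$-bounded pseudo-linear instances with backlogging, every $\epsilon$-accurate sweeping algorithm has $PS=\Omega(\sqrt{T/\epsilon}\,\log C)$. One pass with $S=O(\sqrt{T/\epsilon}\,\log U\log C)$ suffices.*

**Proof.** In Section 3, give each offer its own period, with a setup cost and a capacity. Proposition 5 is unaffected. The proof of Proposition 6 never assumes that the offers used come from different menus, so it remains valid. There are now

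$$(m+1)M+2m^2n+4m^2+1\le43m^2n$$

periods. Take $m=\min\{n,\lfloor\sqrt{T/(43n)}\rfloor\}$ in (6) to obtain the lower bound.

For the upper bound, use the algorithm of Theorem 8, but store the periods of the current batch exactly, in $O(\log(CU))$ bits each. Round them only when the batch is processed. With $\lambda=\lceil\sqrt{T/\epsilon}\,\rceil$ we have $k/\epsilon=O(\sqrt{T/\epsilon})$, and the claim follows. □

### 5.2 Running time without backlogging

For pseudo-linear costs, the exact algorithm of Van Hoesel and Wagelmans takes $O(TB)$ time, given an upper bound $B$ on $z^*$. We show that under SETH neither exponent can be lowered while the other is kept, even with unrestricted access to the data. We use the following case of the Direct-OR theorem of Abboud et al. (2022).

> Assume SETH. For every $\eta>0$ there is a $\kappa>0$ such that the following cannot be decided in $O(N^{2-\eta})$ time: given $N$ Subset Sum instances, each with target $O(N)$ and at most $\kappa\log N$ numbers, does at least one have a solution?

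**Theorem 11** *Assume SETH and let $\eta>0$. The pseudo-linear problem cannot be solved in $O((T+z^*)^{2-\eta})$ time, and it has no approximation scheme with running time $O((T+1/\epsilon)^{2-\eta})$. This holds even without backlogging, with polynomially bounded data, and with setup costs and fixed holding charges as the only costs.*

**Proof.** Let the targets be $\tau_1,\dots,\tau_N$, and delete from each instance all numbers that are zero or exceed its target. Let $F_0=O(N\log N)$ be at least every target and at least the sum of the numbers of every instance. Put $F_i=F_0+i$, and add the number $F_i-\tau_i$ to instance $i$. The enlarged instance has a subset with sum $F_i$ if and only if the original one has a solution.

Create one period for each number, with the periods of instance $i$ forming block $i$. Add one last period. Thus $T=O(N\log N)$. Let $D=TF_N^2$, and define the data as follows.

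- A number $f$ in block $i$ gives a period with setup cost $f$ and capacity $\lceil fD/F_i\rceil$.
- The last period of each block charges one unit for positive inventory.
- Period $T$ has demand $D$, capacity $D$ and setup cost $F_N+2$.

Clearly $z^*\le F_N+2$. We claim that $z^*\le F_N+1$ exactly when some Subset Sum instance has a solution.

Consider a plan without disposal that does not produce in period $T$. Suppose that it first produces in block $i$ and has total setup cost $F$. Its cost is $F+N-i+1$, which is at most $F_N+1$ exactly when $F\le F_i$. A subset of block $i$ with sum $F_i$ has capacity at least $D$, and so gives such a plan.

Conversely, let $F\le F_i$. Add up the ratios $f/F_{i'}$ over the periods used, where $i'$ is the block of the period. If $F<F_i$, or if some $i'>i$ occurs, this sum is at most $1-1/F_N^2$. The total capacity of the periods used is then at most $D-T+(T-1)<D$, which is not enough. So a feasible plan with $F\le F_i$ uses a subset of block $i$ with sum exactly $F_i$. This proves the claim.

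We have $T+z^*=O(N\log N)$, and an approximation scheme with $\epsilon=1/(F_N+3)$ finds an optimal plan. Either algorithm in the statement would thus answer the question in $O(N^{2-\eta/2})$ time, contradicting the Direct-OR theorem for $\eta/2$. □

The 0-1 knapsack problem with $T$ items and polynomially bounded data does have a scheme with running time $\tilde O(T+\epsilon^{-\rho})$ for some $\rho<2$. This follows from Alman and Vassilevska Williams (2026) and Chen et al. (2026). Under SETH, Theorem 11 shows that this advance does not extend to lot-sizing with fixed holding charges.

## 6 Concluding remarks

With monotone costs and backlogging, the factor $T$ in the tables of budget scaling reflects a real accumulation of errors. Forward recursions must pay all of it for $T\le1/\epsilon$. Deterministic one-pass algorithms must pay its square root for $T\le1/\epsilon^2$, and up to logarithms they need pay no more.

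Several cases are not settled. Our bounds per period stop growing at about $1/\epsilon^2$, and we have not shown them to be tight for longer horizons. The unconditional bounds use backlogging and apply only to deterministic algorithms. For pseudo-linear costs and $T\le 1/\epsilon^2$, Theorem 9 leaves the total table size between $T^{3/2}/\epsilon$ and $T^2/\epsilon$. Finally, only Theorem 11 limits the running time of algorithms with unrestricted access to the data, and it does not exclude a running time of $O(T/\epsilon)$.
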